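# EXACT RATES OF CONVERGENCE FOR SET COMPOUND ESTIMATION IN A FAMILY OF RETRACTED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## Summary

We study squared-error estimation of $\theta_1,\dots,\theta_n$ when the $j$th observation has density proportional to a known function $f$ on $[\theta_j,\theta_j+1)$. For parameters in an interval of length $L$, Nogami obtained the rate $O((n^{-1}\log n)^{1/4})$ for the modified regret of a two-stage procedure, and $O(n^{-1/3})$ for a one-stage procedure. We show that the minimax order is $n^{-2/3}$ if $0<L\le1$ and $n^{-1/2}$ if $L>1$. Uniformly in $L\ge1$ it is $1\wedge\{n^{-2/3}+(L(L-1)/n)^{1/2}\}$. A single two-stage procedure, which does not use the interval, attains these orders. The function $f$ need only be measurable and bounded away from zero and infinity. The same procedure has the minimax order for unbounded parameters under a moment condition of any positive order.

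## 0. Introduction

Let $\Omega$ be a real interval and $f$ a known Borel function with $0\le f\le1$. Put $q(\theta)=(\int_\theta^{\theta+1}f)^{-1}$, assumed finite on $\Omega$, and let $P_\theta$ have the Lebesgue density

$$p_\theta(x)=q(\theta)f(x)[\theta\le x<\theta+1].\tag{1}$$

We observe $\mathbf X=(X_1,\dots,X_n)$ with distribution $\mathbf P=P_{\theta_1}\times\dots\times P_{\theta_n}$, where $\boldsymbol\theta\in\Omega^n$ is unknown. Write $G_n$ for the empiric distribution of the $\theta_j$, and $R(G)$ for the Bayes risk versus $G$ in the squared-error problem with one observation. The loss and the modified regret of a procedure $\mathbf t=(t_1,\dots,t_n)$ are

$$\ell(\mathbf t)=n^{-1}\sum_{j=1}^n(t_j(\mathbf X)-\theta_j)^2,\qquad D(\boldsymbol\theta,\mathbf t)=\mathbf P\ell(\mathbf t)-R(G_n).\tag{2}$$

A Bayes rule versus $G$ is

$$t_G(x)=\int_{(x-1,x]}\theta q(\theta)\,dG(\theta)\Big/\int_{(x-1,x]}q\,dG,\tag{3}$$

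with $0/0$ read as $x$. A two-stage procedure computes a distribution $\hat G_n$ from $\mathbf X$ and then estimates $\theta_j$ by $t_{\hat G_n}(X_j)$.

For $f\equiv1$, Fox [4], [5] gave a Lévy consistent estimate of $G_n$ and solved the empirical Bayes problem without rates. Nogami ([12], Theorem 2.1) treated $\Omega=[c,d]$, assuming that $q\le m$ and that $1/f$ is Lipschitz with a constant $m'$. That theorem gives a two-stage procedure with $|D|=O((n^{-1}\log n)^{1/4})$ uniformly in $\boldsymbol\theta$. Theorem 3.1 of [12] shows that, for $f\equiv 1$, no procedure has $D\to0$ along every real parameter sequence.

The best earlier uniform rate that we know for this family is $O(n^{-1/3})$, for the one-stage procedure of Nogami [11]. As reported in [12], the best exact order of that particular procedure at $f\equiv1$ is $n^{-2/3}$. We know of no earlier determination of the minimax order. In related work, Nogami [13] obtained the empirical Bayes rate $O(n^{-1/2})$ in the scale family $U(0,\theta)$, and Groeneboom and Jongbloed [7] study estimation of the mixing distribution under uniform noise.

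We replace the assumptions of [12] by the single condition

$$f\ge\gamma>0\quad\text{on }[\theta,\theta+1)\text{ for every }\theta\in\Omega.\tag{4}$$

The assumptions of [12] imply (4) with $\gamma=(m+m')^{-1}$, because each such interval contains a point at which $1/f\le m$. Put

$$\rho_n(L)=1\wedge\Big\{n^{-2/3}+\big(L(L-1)^+/n\big)^{1/2}\Big\}.\tag{5}$$

Our main result is the construction of a two-stage procedure $\hat{\boldsymbol\theta}$, depending only on $f$ and $\mathbf X$, such that for $\Omega=[c,d]$, $L=d-c>0$ and every $n$,

$$C^{-1}(L\wedge1)^3\rho_n(L)\le\inf_{\mathbf t}\sup_{\boldsymbol\theta\in\Omega^n}D(\boldsymbol\theta,\mathbf t)\le\sup_{\boldsymbol\theta\in\Omega^n}|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|\le C\rho_n(L).$$

Here $C$ depends only on $\gamma$. Thus the minimax order changes from $n^{-2/3}$ to $n^{-1/2}$ as $L$ passes $1$. For growing intervals and fixed $\gamma$, uniform convergence is possible exactly when $L=o(n^{1/2})$.

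For $\Omega=R$ and $\alpha,B>0$, let $\Theta_n(\alpha,B)=\{\boldsymbol\theta:n^{-1}\sum|\theta_j|^\alpha\le B\}$. On this set the same procedure attains the minimax order, which is

$$\psi_n(\alpha)=\begin{cases}n^{-\alpha/(\alpha+2)},&0<\alpha<2,\\ (n^{-1}\log n)^{1/2},&\alpha=2,\\ n^{-1/2},&\alpha>2.\end{cases}\tag{6}$$

Several ideas in the proofs come from earlier work. Estimated risk has been minimized over monotone rules by Barbehenn and Zhao [1] and Jana et al. [9], and over Bayes rules by Ghosh et al. [6] and Brick et al. [2], in normal and Poisson models. The representation of squared error as a mixture of two-action losses can be found in Ehm et al. [3], and its use in isotonic regression in Jordan et al. [10]. The telescoping series in Lemma 2.1 comes from [4] and [12]. What gives the exact orders here is a truncation of the estimated regret in each two-action problem, together with summation of the series from the left or from the right according to the side of the sample median.

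Section 1 bounds the modified regret in terms of the errors made in estimating a family of two-action risks (Theorem 1.1). Section 2 constructs the estimates, proves a bound for each $\boldsymbol\theta$ (Theorem 2.1) and derives the rates (Theorem 2.2). Section 3 proves that no procedure has better rates (Theorem 3.1).

*Notational conventions*

A distribution function and its measure share a symbol, and $\mathbf P$ also denotes expectation. $[A]$ is the indicator of $A$, and $\delta_x$ is the unit mass at $x$. We use $\vee$ and $\wedge$ for maximum and minimum, $u^\pm=(\pm u)\vee0$, and $R$ for the real line. $F_n$ is the empiric distribution of the $X_j$, and $\bar P=n^{-1}\sum P_{\theta_j}$ has density $\bar p$. We abbreviate $t_{G_n}$ to $\tau$. For a function $t$ on $R$, $\ell(t)$ is the loss of $(t(X_1),\dots,t(X_n))$, so that $\mathbf P\ell(\tau)=R(G_n)$. Constants $C$ may change from line to line and depend only on $\gamma$; constants $C'$ may also depend on $\alpha$ and $B$. We work on the almost sure event that $\theta_j\le X_j<\theta_j+1$ and $f(X_j)>0$ for all $j$.

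## 1. An upper bound of the modified regret by two-action problems

Condition (4) is not used in this section. We first express the loss of a monotone rule as an integral over its thresholds (Lemma 1.2). This suggests a criterion for choosing $\hat G_n$, and Theorem 1.1 bounds the resulting loss. The bound holds for each sample, so the dependence between $\hat G_n$ and $X_j$ needs no separate treatment.

Let $\mathcal T$ be the class of nondecreasing right continuous functions $t$ with $x-1\le t(x)\le x$ for all $x$. Let $\mathcal G$ be the countable class of finitely supported distributions with rational atoms and weights, and with $q$ finite at each atom.

**LEMMA 1.1.** *If $G$ has finite support on which $q$ is finite, then $t_G\in\mathcal T$. Moreover,*

$$\inf_{G\in\mathcal G}\int(t_G-\tau)^2d\bar P=0.$$

PROOF. The bounds on $t_G$ follow from (3). The set of atoms in the window $(x-1,x]$ is constant on a right neighborhood of each $x$, which gives right continuity.

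Let $x<x'$. If both windows have positive mass, the mean of $q\,dG$ over $(x-1,x']$ is at least $t_G(x)$ and at most $t_G(x')$. If the window at $x'$ has no mass, then $t_G(x')=x'>t_G(x)$. If only the window at $x$ has no mass, the atoms in the window at $x'$ exceed $x=t_G(x)$. Hence $t_G$ is nondecreasing.

The function $1/q$ is continuous, and it is positive at each $\theta_j$. Let $G$ run through the empiric distributions of rational vectors tending to $\boldsymbol\theta$. Eventually $G\in\mathcal G$, and $t_G(x)\to\tau(x)$ unless $x$ is one of the points $\theta_j,\theta_j+1$. Since $|t_G-\tau|\le1$, bounded convergence completes the proof. ∎

For $t\in\mathcal T$ and $a\in R$ let $s_t(a)=\min\{x:t(x)\ge a\}$. Then

$$s_t(a)\in[a,a+1],\qquad t(x)<a\iff x<s_t(a).\tag{7}$$

We write $s_a$ for $s_\tau(a)$. For $s\in[a,a+1]$ define

$$U_a(s)=n^{-1}\sum_{j=1}^n(\theta_j-a)[a\le X_j<s],\qquad M_a(s)=\mathbf PU_a(s)=\int_a^s(\tau-a)\,d\bar P.\tag{8}$$

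By (7),

$$e_a(s):=M_a(s)-M_a(s_a)=\int_{s\wedge s_a}^{s\vee s_a}|\tau-a|\,d\bar P\ge0.\tag{9}$$

This is the regret of the threshold $s$ for deciding whether $\theta\ge a$ under linear loss. Put $N_a=F_n[a,a+1)$. Since $|\theta_j-a|\le1$ whenever $X_j\in[a,a+1)$,

$$|U_a(s)-U_a(s_a)|\le N_a,\qquad\int N_a\,da=1.\tag{10}$$

**LEMMA 1.2.** *For every $t\in\mathcal T$,*

$$\ell(t)-\ell(\tau)=2\int\{U_a(s_t(a))-U_a(s_a)\}\,da,\tag{11}$$

$$\int(t-\tau)^2d\bar P=2\int e_a(s_t(a))\,da.\tag{12}$$

PROOF. For real $u,u',\theta$,

$$(u-\theta)^2-(u'-\theta)^2=2\int(\theta-a)\{[u<a]-[u'<a]\}\,da.$$

Take $(u,u',\theta)=(t(X_j),\tau(X_j),\theta_j)$, use (7), and average over $j$. This gives (11). By (10) we may take expectations under the integral in (11). The left side has expectation $\int(t-\tau)^2d\bar P$, because $\mathbf P\ell(t)$ is the risk of $t$ versus the prior $G_n$ and $\tau$ is the posterior mean. This gives (12). ∎

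Now let $\hat M_a(s)$ be any estimate of $M_a(s)$ that is jointly measurable in $(\mathbf X,a,s)$, and bounded and left continuous in $s\in[a,a+1]$. By left continuity, extrema over $s$ may be taken over rational $s-a$, so they are measurable. Define

$$\hat e_a(s)=\hat M_a(s)-\inf_{a\le u\le a+1}\hat M_a(u),\qquad\Gamma(t)=\int\{N_a\wedge\hat e_a(s_t(a))\}\,da.\tag{13}$$

Note that $0\le\Gamma\le1$. Fix an enumeration of $\mathcal G$, and let $\hat G_n$ be its first member with

$$\Gamma(t_{\hat G_n})\le\inf_{G\in\mathcal G}\Gamma(t_G)+n^{-1}.\tag{14}$$

Our procedure $\hat{\boldsymbol\theta}$ has components $t_{\hat G_n}(X_j)$.

To measure the errors, let $\zeta_a$ be the least number such that, for all $s\in[a,a+1]$,

$$|\hat M_a(s)-\hat M_a(s_a)-e_a(s)|\vee|U_a(s)-U_a(s_a)-e_a(s)|\le\tfrac12e_a(s)+\zeta_a.\tag{15}$$

The choice $s=s_a$ shows that $\zeta_a\ge0$.

**THEOREM 1.1.** *For every $\boldsymbol\theta\in\Omega^n$, almost surely,*

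$$|\ell(\hat{\boldsymbol\theta})-\ell(\tau)|\le20\int(N_a\wedge\zeta_a)\,da+6n^{-1}.\tag{16}$$

PROOF. Denote the integral by $Z$. By (9) and (15), $\hat M_a(s_a)-\zeta_a\le\inf\hat M_a\le\hat M_a(s_a)$. Another use of (15) gives

$$\tfrac12e_a(s)-\zeta_a\le\hat e_a(s)\le\tfrac32e_a(s)+2\zeta_a.\tag{17}$$

By the right inequality and (12), $\Gamma(t)\le\frac34\int(t-\tau)^2d\bar P+2Z$ for $t\in\mathcal T$. Lemma 1.1 and (14) therefore give $\Gamma(t_{\hat G_n})\le2Z+n^{-1}$.

By (15) and the left inequality of (17),

$$|U_a(s)-U_a(s_a)|\le\tfrac32e_a(s)+\zeta_a\le3\hat e_a(s)+4\zeta_a.$$

In view of (10), the left side is then at most $3(N_a\wedge\hat e_a(s))+4(N_a\wedge\zeta_a)$. Hence (11) yields $|\ell(t)-\ell(\tau)|\le6\Gamma(t)+8Z$ simultaneously for all $t\in\mathcal T$. Take $t=t_{\hat G_n}$. ∎

## 2. A procedure $\hat{\boldsymbol\theta}$ with the rates $\rho_n(L)$ and $\psi_n(\alpha)$

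From now on (4) is assumed. We construct $\hat M_a$ from two unbiased estimates (Lemma 2.1), each of which has small variance on one side of the median (Lemma 2.2). Lemmas 2.3 and 2.4 control the error on a fixed interval. Lemma 2.5 then gives the bound on $\zeta_a$ that Theorem 1.1 requires.

Let $dQ=q\,dG_n$, and put

$$z(x)=Q(x-1,x],\qquad y(x)=\int_{(x-1,x]}(x-\theta)\,dQ(\theta).$$

Then $\bar p=fz$, $0\le y\le z$ and $y(x)=(x-\tau(x))z(x)$. Consequently

$$M_a(s)=\int_a^s(x-a)\,d\bar P(x)-\int_a^sfy.\tag{18}$$

To estimate the last term, define for each $j$ four nonnegative measures by

$$\begin{aligned}
\nu_j^1(J)&=\frac1{f(X_j)}\int_Jf(x)[X_j\le x]\,dx,&
\nu_j^2(J)&=\frac1{f(X_j)}\sum_{r\ge1}f(X_j+r)[X_j+r\in J],\\
\nu_j^3(J)&=\frac1{f(X_j)}\sum_{r\ge0}f(X_j-r)[X_j-r\in J],&
\nu_j^4(J)&=\frac1{f(X_j)}\int_Jf(x)[X_j>x]\,dx.
\end{aligned}$$

Each gives mass at most $1/f(X_j)\le\gamma^{-1}$ to any interval $[a,a+1)$, since at most one term of each series contributes. Let $\nu^i=n^{-1}\sum_j\nu_j^i$.

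**LEMMA 2.1.** *The measures $\mathbf P\nu^1,\dots,\mathbf P\nu^4$ have the respective densities*

$$f(x)\{Q(x-1)+y(x)\},\quad f(x)Q(x-1),\quad f(x)Q(x-1,\infty),\quad f(x)\{Q(x-1,\infty)-y(x)\}.$$

*Hence $(\nu^1-\nu^2)(J)$ and $(\nu^3-\nu^4)(J)$ both have expectation $\int_Jfy$ for every bounded Borel set $J$.*

PROOF. We have $\bar p=fz$, and $f>0$ where $z>0$. By Fubini's theorem and a translation in each term of the series, the four densities are $f(x)$ times

$$\int_{-\infty}^xz,\qquad\sum_{r\ge1}z(x-r),\qquad\sum_{r\ge0}z(x+r),\qquad\int_x^\infty z.$$

The two series telescope to $Q(x-1)$ and $Q(x-1,\infty)$. Also

$$\int_{-\infty}^xz=\int\{(x-\theta)^+\wedge1\}\,dQ(\theta)=Q(x-1)+y(x),$$

and $\int_Rz=Q(R)$. ∎

Let $\hat m$ and $m_0$ be the $\lceil n/2\rceil$th smallest of the $X_j$ and of the $\theta_j$, respectively. Then

$$m_0\le\hat m<m_0+1.\tag{19}$$

We define

$$\begin{aligned}\hat Y(J)&=(\nu^1-\nu^2)(J\cap(-\infty,\hat m))+(\nu^3-\nu^4)(J\cap[\hat m,\infty)),\\
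\hat M_a(s)&=\int_{[a,s)}(x-a)\,dF_n(x)-\hat Y[a,s).\end{aligned}\tag{20}$$

This estimate has the regularity required in Section 1. Henceforth $\hat{\boldsymbol\theta}$ is the procedure given by (13), (14) and (20). It involves neither $\Omega$ nor $\gamma$.

The part of the variance that is not controlled by $\bar p$ will be measured by

$$v(x)=G_n(x-1)\{1-G_n(x)\}.$$

This function vanishes identically when the range of the $\theta_j$ is at most $1$.

**LEMMA 2.2.** *The densities of $\mathbf P\nu^1$ and $\mathbf P\nu^2$ on $(-\infty,m_0+1)$, and those of $\mathbf P\nu^3$ and $\mathbf P\nu^4$ on $[m_0,\infty)$, are at most $2\gamma^{-1}(\bar p+v)$.*

PROOF. Fix $x$, and let $g_-,g_0,g_+$ be the $G_n$-masses of $(-\infty,x-1]$, $(x-1,x]$ and $(x,\infty)$. Then $v=g_-g_+$. Since $1\le q\le\gamma^{-1}$ on $\Omega$, we have $fg_0\le\bar p$.

If $x<m_0+1$, then $g_-\le1/2$, and so

$$g_-\le2g_-(g_0+g_+)\le g_0+2v.$$

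By Lemma 2.1 the first two densities are at most

$$f(x)Q(x)\le\gamma^{-1}f(x)(g_-+g_0)\le2\gamma^{-1}(\bar p+v).$$

If $x\ge m_0$, then $g_+\le1/2$. The last two densities are at most $\gamma^{-1}f(x)(g_++g_0)$, and the same calculation applies with $g_-$ and $g_+$ interchanged. ∎

In the next two lemmas, $I$ and $J$ denote bounded intervals of the form $[u,u')$.

**LEMMA 2.3.** *Let $I$ be nonrandom, and let $\mu_j$ be a nonnegative measure on $I$ depending measurably on $X_j$ alone, with $\mathbf P\mu_j(I)^2<\infty$. Then*

$$\mathbf P\sup_{J\subset I}\Big|n^{-1}\sum_j\{\mu_j(J)-\mathbf P\mu_j(J)\}\Big|^2\le64n^{-2}\sum_j\mathbf P\mu_j(I)^2.\tag{21}$$

PROOF. Put $b_j=\mu_j(I)$. Given $\mathbf X$, draw independent points $T_j$ from $\mu_j/b_j$, using a fixed point if $b_j=0$. The pairs $(b_j,T_j)$ are independent, and $\mu_j(J)$ is the conditional expectation of $b_j[T_j\in J]$ given $\mathbf X$. By Jensen's inequality and symmetrization ([16], Section 2.3), the left side of (21) is at most

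$$4n^{-2}E\sup_{J\subset I}\Big(\sum_j\epsilon_jb_j[T_j\in J]\Big)^2,$$

where the $\epsilon_j$ are independent random signs.

Condition on all the pairs and arrange the $T_j$ in increasing order. The sum for any $J$ is then a difference of two partial sums of the $\epsilon_jb_j$. By Doob's inequality, the largest squared partial sum has conditional expectation at most $4\sum b_j^2$. Thus the supremum has conditional expectation at most $16\sum b_j^2$. ∎

For $I\subset[a,a+1)$, let $\omega_a(I)$ be the supremum, over $[u,u')\subset I$, of the absolute increments from $u$ to $u'$ of the two functions $\hat M_a-M_a$ and $U_a-M_a$.

**LEMMA 2.4.** *For nonrandom $I\subset[a,a+1)$,*

$$\mathbf P\omega_a(I)^2\le Cn^{-1}\int_I(\bar p+v).$$

PROOF. Consider the following seven choices of $\mu_j$:

- $(X_j-a)\delta_{X_j}$, $(\theta_j-a)^+\delta_{X_j}$ and $(\theta_j-a)^-\delta_{X_j}$, restricted to $I$;
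- $\nu_j^1$ and $\nu_j^2$, restricted to $I_-=I\cap(-\infty,m_0+1)$;
- $\nu_j^3$ and $\nu_j^4$, restricted to $I_+=I\cap[m_0,\infty)$.

For $J\subset I$, (19) shows that $J\cap(-\infty,\hat m)$ is a subinterval of the nonrandom interval $I_-$, and that $J\cap[\hat m,\infty)$ is a subinterval of $I_+$. Hence, by (8), (18), (20) and Lemma 2.1, $\omega_a(I)$ is at most the sum of the seven quantities $\sup_J|n^{-1}\sum_j\{\mu_j(J)-\mathbf P\mu_j(J)\}|$.

For each choice the total mass $b_j$ of $\mu_j$ is at most $\gamma^{-1}$, and

$$n^{-1}\sum_j\mathbf Pb_j\le2\gamma^{-1}\int_I(\bar p+v).$$

For the first three choices this follows from $b_j\le[X_j\in I]$, and for the other four from Lemma 2.2. Apply Lemma 2.3 and use $b_j^2\le\gamma^{-1}b_j$. ∎

For each integer $k$ put

$$\pi_k=\bar P[k,k+2),\qquad w_k=\int_k^{k+2}v.$$

Note that $\sum_k\pi_k=2$.

**LEMMA 2.5.** *If $\pi_k>0$, then*

$$\int_k^{k+1}\mathbf P\zeta_a\,da\le C\{\pi_k^{1/3}n^{-2/3}+(w_k/n)^{1/2}\}.$$

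PROOF. Let $\varepsilon>0$. By (9), the set $\{s\in[a,a+1]:e_a(s)\le\varepsilon\}$ is a nonrandom closed interval containing $s_a$. Let $I_a(\varepsilon)$ be this interval without its right endpoint. Again by (9), $\int_{I_a(\varepsilon)}|\tau-a|\,d\bar P\le2\varepsilon$. Thus, for $a\in[k,k+1)$ and $h>0$,

$$\bar P(I_a(\varepsilon))\le\bar P\{x\in[k,k+2):|\tau(x)-a|\le h\}+2\varepsilon/h.$$

By Fubini's theorem, the integral of the first term over $a$ is at most $2h\pi_k$. With $h=(\varepsilon/\pi_k)^{1/2}$ we obtain

$$\int_k^{k+1}\bar P(I_a(\varepsilon))\,da\le4(\pi_k\varepsilon)^{1/2}.\tag{22}$$

We now use the customary dyadic decomposition. Put $\varepsilon_i=2^i\varepsilon$. Given $s$, let $i\ge0$ be the least index with $e_a(s)\le\varepsilon_i$. Then $\varepsilon_i\le2e_a(s)+\varepsilon$, and the left side of (15) is at most

$$\omega_a(I_a(\varepsilon_i))\le\frac{\varepsilon_i}4+\frac{\omega_a(I_a(\varepsilon_i))^2}{\varepsilon_i}\le\frac{e_a(s)}2+\frac\varepsilon4+\frac{\omega_a(I_a(\varepsilon_i))^2}{\varepsilon_i}.$$

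It follows that

$$\zeta_a\le\varepsilon/4+\sum_{i\ge0}\omega_a(I_a(\varepsilon_i))^2/\varepsilon_i.$$

Apply Lemma 2.4 and (22), and sum the two geometric series. This gives

$$\int_k^{k+1}\mathbf P\zeta_a\,da\le\varepsilon/4+Cn^{-1}\{(\pi_k/\varepsilon)^{1/2}+w_k/\varepsilon\}.$$

For $\varepsilon=\pi_k^{1/3}n^{-2/3}+(w_k/n)^{1/2}$, both $n^{-1}(\pi_k/\varepsilon)^{1/2}$ and $n^{-1}w_k/\varepsilon$ are at most $\varepsilon$. ∎

**THEOREM 2.1.** *Let (4) hold, with $\Omega$ bounded or not. For every $n$ and every $\boldsymbol\theta\in\Omega^n$,*

$$|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|\le\mathbf P|\ell(\hat{\boldsymbol\theta})-\ell(\tau)|\le C\sum_k\min\{\pi_k,\ \pi_k^{1/3}n^{-2/3}+(w_k/n)^{1/2}\}.\tag{23}$$

PROOF. Take expectations in (16) and split the integral at the integers. The part over $[k,k+1)$ is at most $\int_k^{k+1}\mathbf PN_a\,da\le\pi_k$. If $\pi_k>0$, it also satisfies the bound of Lemma 2.5. Since $\pi_k\le1$, the sum in (23) is at least $n^{-2/3}\sum\pi_k=2n^{-2/3}$, so it absorbs the term $6n^{-1}$. ∎

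**THEOREM 2.2.** *Let (4) hold.*

(i) *If $\Omega=[c,d]$ and $L=d-c$, then for every $n$,*

$$\sup_{\boldsymbol\theta\in\Omega^n}|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|\le C\rho_n(L).$$

(ii) *If $\Omega=R$, then for $\alpha,B>0$ and $n\ge2$,*

$$\sup_{\boldsymbol\theta\in\Theta_n(\alpha,B)}|D(\boldsymbol\theta,\hat{\boldsymbol\theta})|\le C'\psi_n(\alpha).$$

*Both bounds also hold for $\mathbf P|\ell(\hat{\boldsymbol\theta})-\ell(\tau)|$.*

PROOF. Let $\Sigma$ be the sum in (23). Always $\Sigma\le2$.

(i) At most $L+4$ of the $\pi_k$ are positive. The function $v$ is at most $1/4$ and vanishes outside $[c+1,d)$, so $\sum w_k\le(L-1)^+/2$. By Hölder's inequality,

$$\Sigma\le2^{1/3}\{(L+4)/n\}^{2/3}+\{(L+4)(L-1)^+/n\}^{1/2}.$$

The second term is at most $\{5L(L-1)^+/n\}^{1/2}$. In the first term, $\{(L+4)/n\}^{2/3}$ is at most $4n^{-2/3}$ when $L\le2$, and at most $3Ln^{-1/2}\le5\{L(L-1)/n\}^{1/2}$ when $L>2$. This proves (i).

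(ii) A minimum is at most any weighted geometric mean, so $\pi_k\wedge(\pi_k^{1/3}n^{-2/3})\le(\pi_k/n)^{1/2}$. The $k$th term of $\Sigma$ is therefore at most $(\pi_k/n)^{1/2}+(w_k/n)^{1/2}$, as well as at most $\pi_k$.

Put $T(i)=G_n\{|\theta|\ge i\}$. For $|k|\ge3$ we have $\pi_k\le T(|k|-2)$ and $w_k\le2T(|k|-2)$. For an integer $K\ge1$ we also have $\sum_{|k|>K+2}\pi_k\le2T(K)\le2BK^{-\alpha}$. Hence

$$\Sigma\le Cn^{-1/2}\Big\{1+\sum_{i=1}^KT(i)^{1/2}\Big\}+2BK^{-\alpha}.$$

Since $\sum_{i\ge1}i^{\alpha-1}T(i)\le(1\vee\alpha^{-1})B$, the Schwarz inequality gives

$$\Sigma\le C'\Big\{\Big(n^{-1}\sum_{i=1}^Ki^{1-\alpha}\Big)^{1/2}+K^{-\alpha}\Big\}.$$

The inner sum is $O(K^{2-\alpha})$, $O(1+\log K)$ or $O(1)$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Take $K=\lceil n^{1/(\alpha+2)}\rceil$. ∎

*Remark 2.1.* The distribution $\hat G_n$ is selected for its Bayes rule, but Lévy consistency can be imposed at the same time. Let $G^*$ be a preliminary estimate. Restrict (14) to the members of $\mathcal G$ at Lévy distance less than $\varepsilon$ from $G^*$, if there are any.

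On the event that $G_n$ is at distance less than $\varepsilon$ from $G^*$, the approximating sequence of Lemma 1.1 eventually lies in the restricted class. Then (16) still holds, and $\hat G_n$ is within $2\varepsilon$ of $G_n$. Since the losses lie in $[0,1]$, the bound (23) increases by at most the probability of the complementary event. Under the assumptions of [12], Lemma 2.6 there makes this probability $O(n^{-1})$ with $\varepsilon=O((n^{-1}\log n)^{1/4})$, for suitable tuning constants.

*Remark 2.2.* The rate $O(n^{-1/2})$ allows $f$ to have zeros. In place of (4), suppose that $\int_\theta^{\theta+1}(1/f)\le\Lambda$ for $\theta\in[c,d]$. Then $q\le\Lambda$ by the Schwarz inequality, $\mathbf Pf(X_j)^{-2}\le\Lambda^2$, and Lemma 2.1 remains valid. Each of the seven measures in Lemma 2.4 has mass at most $1/f(X_j)$. So Lemma 2.3 gives $\mathbf P\zeta_a\le\mathbf P\omega_a([a,a+1))\le56\Lambda n^{-1/2}$. As $N_a=0$ outside $(c-1,d+1)$, Theorem 1.1 bounds $|D|$ by an absolute constant times $\Lambda(L+2)n^{-1/2}$.

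## 3. Lower bounds of $D(\boldsymbol\theta,\mathbf t)$ for all procedures

We now show that the rates of Theorem 2.2 are exact for every $f$ satisfying (4). Lemma 3.1 combines Assouad's method ([15], Chapter 2) with the known comparison of compound and empirical Bayes regrets ([14], Proposition 3). Lemma 3.2 describes how our priors are built. Lemma 3.3 produces the term $n^{-2/3}$, and Lemma 3.4 the additional term that appears when $L>1$.

For densities $p,p'$ let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. For a prior $G^\sigma$, write $p^\sigma=\int p_\theta\,dG^\sigma(\theta)$ and $t^\sigma=t_{G^\sigma}$.

**LEMMA 3.1.** *Let $G^\sigma$, $\sigma\in\{0,1\}^r$, be finitely supported priors on $\Omega$, and let $S_1,\dots,S_r$ be disjoint Borel sets. Suppose that, whenever $\sigma$ and $\sigma'$ differ only in coordinate $i$,*

$$H^2(p^\sigma,p^{\sigma'})\le n^{-1},\qquad\int_{S_i}(t^\sigma-t^{\sigma'})^2(p^\sigma\wedge p^{\sigma'})\ge\beta_i.\tag{24}$$

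*Then for every $\mathbf t$ there is a $\sigma$ such that $E_\sigma D(\boldsymbol\theta,\mathbf t)\ge\sum_i\beta_i/32$, where under $E_\sigma$ the $\theta_j$ are independent with distribution $G^\sigma$.*

PROOF. The Bayes risk $R(G_n)$ is at most the risk of $t^\sigma$ versus $G_n$, so $E_\sigma R(G_n)\le R(G^\sigma)$. The posterior mean of $\theta_j$ given $\mathbf X$ is $t^\sigma(X_j)$. Therefore

$$E_\sigma D\ge E_\sigma\ell(\mathbf t)-R(G^\sigma)\ge n^{-1}\sum_j\sum_iE_\sigma\{(t_j(\mathbf X)-t^\sigma(X_j))^2[X_j\in S_i]\}.\tag{25}$$

Fix $i$, $j$ and a pair $\sigma,\sigma'$ as in (24). The two joint densities of the observations other than $X_j$ have Hellinger affinity at least $(1-(2n)^{-1})^{n-1}\ge1/2$. By the Schwarz inequality, the integral of their minimum is at least half the squared affinity, hence at least $1/8$.

Since $(u-t^\sigma)^2+(u-t^{\sigma'})^2\ge(t^\sigma-t^{\sigma'})^2/2$ for all $u$, the $(i,j)$ terms of (25) for $\sigma$ and $\sigma'$ add up to at least $\beta_i/16$. Average (25) over $\sigma$. ∎

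For a nonzero finitely supported measure $V\ge0$ on $\Omega$, put

$$z_V(x)=V(x-1,x],\qquad\kappa_V=\int q^{-1}dV\in[\gamma V(R),V(R)].$$

We say that $V$ *generates* the prior $dV/(\kappa_Vq)$. The marginal density of this prior is $p_V=fz_V/\kappa_V$. Its Bayes rule at $x$ is the mean of $V$ on $(x-1,x]$ when $z_V(x)>0$.

**LEMMA 3.2.** *Let $V(R)\ge2$. Suppose that $z_V=z_{V'}$ outside a set of length $2h$, and that on this set $z_V\wedge z_{V'}\ge1$ and $|z_V-z_{V'}|\le\varepsilon$. Then $H^2(p_V,p_{V'})\le h\varepsilon^2/\gamma$.*

PROOF. Let $u=(fz_V)^{1/2}$ and $u'=(fz_{V'})^{1/2}$. In $L_2(R)$ we have $\|u-u'\|^2\le h\varepsilon^2/2$ and $\|u\|^2=\kappa_V\ge2\gamma$. The assertion follows from

$$\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|}.\qquad∎$$

**LEMMA 3.3.** *If $0<\lambda\le1$ and $[c,c+\lambda]\subset\Omega$, then for every $\mathbf t$,*

$$\sup_{\boldsymbol\theta\in\Omega^n}D(\boldsymbol\theta,\mathbf t)\ge C^{-1}\lambda^3n^{-2/3}.$$

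PROOF. Put $r=\lceil(n/\gamma)^{1/3}\rceil$, $h=\lambda/(2r)$, $x_i=c+\lambda/2+(i-1)h$ and $S_i=[x_i,x_i+h)$. Let $G^\sigma$ be generated by

$$V^\sigma=\delta_c+\delta_{c+\lambda}+r^{-1}\sum_{i=1}^r\delta_{x_i+\sigma_ih}.$$

On $[c,c+\lambda+1)$ we have $z_{V^\sigma}\ge1$ and $p^\sigma\ge\gamma/3$. A change of $\sigma_i$ alters $z_{V^\sigma}$ only on $S_i\cup(S_i+1)$, and there by $1/r$. So Lemma 3.2 gives $H^2\le h/(\gamma r^2)\le n^{-1}$.

For $x\in S_i$, the window $(x-1,x]$ contains the atom at $c$ and the first $i-1$ small atoms. It contains the $i$th small atom exactly when $\sigma_i=0$, and it contains no others. When $\sigma_i=1$, at least half of its mass is at $c$, so its mean is at most $(c+x_i)/2\le x_i-\lambda/4$. Adding mass $1/r$ at $x_i$ leaves the total mass at most $2$, and therefore raises the mean by at least $\lambda/(8r)$.

Thus (24) holds with $\beta_i=h(\gamma/3)\lambda^2/(8r)^2$, and $\sum\beta_i=\gamma\lambda^3/(384r^2)$. Apply Lemma 3.1. ∎

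In the next lemma we translate a row of small atoms with unit spacing. This changes $z_V$ only near the two ends, where large atoms mask the change. It changes the Bayes rule along the whole row.

**LEMMA 3.4.** *Let $K\ge1$ be an integer, $0<\eta\le1/2$, $0<W\le1$, and $[b,b+K+\eta]\subset\Omega$. There are finitely supported priors $G^0,G^1$ on this interval, and a Borel subset $S$ of it, such that*

$$WH^2(p^0,p^1)\le n^{-1},\qquad W\int_S(t^0-t^1)^2(p^0\wedge p^1)\ge C^{-1}\min\{W\eta,\ K(W\eta/n)^{1/2}\}.\tag{26}$$

PROOF. Put $\varepsilon=K^{-1}\wedge\{\gamma/(nW\eta)\}^{1/2}$, and let $G^\sigma$ be generated by

$$V^\sigma=\delta_b+\delta_{b+K+\eta}+\varepsilon\sum_{k=0}^K\delta_{b+k+\sigma\eta},\qquad\sigma=0,1.$$

The total mass lies in $[2,4]$. The small atoms contribute $\varepsilon$ to $z_{V^\sigma}$ on $[b+\sigma\eta,\,b+K+1+\sigma\eta)$ and nothing elsewhere. Hence $z_{V^0}$ and $z_{V^1}$ differ only on $[b,b+\eta)$ and $[b+K+1,\,b+K+1+\eta)$. There they differ by $\varepsilon$, and both are at least $1$. Lemma 3.2 gives $WH^2\le W\eta\varepsilon^2/\gamma\le n^{-1}$.

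Let $S=\bigcup_{k=1}^K[b+k,\,b+k+\eta)$. For $x$ in the $k$th of these intervals, the window $(x-1,x]$ contains neither large atom and exactly one small atom. That atom is $b+k$ if $\sigma=0$, and $b+k-1+\eta$ if $\sigma=1$. Thus $t^0-t^1=1-\eta\ge1/2$ and $p^0\wedge p^1\ge\gamma\varepsilon/4$ on $S$. The integral in (26) is therefore at least $\gamma\varepsilon K\eta/16$. Insert the value of $\varepsilon$. ∎

**THEOREM 3.1.** *Let $f$ satisfy (4).*

(i) *If $\Omega=[c,d]$ and $L=d-c>0$, then for every $n$,*

$$\inf_{\mathbf t}\sup_{\boldsymbol\theta\in\Omega^n}D(\boldsymbol\theta,\mathbf t)\ge C^{-1}(L\wedge1)^3\rho_n(L).$$

(ii) *If $\Omega=R$ and $\alpha,B>0$, then for all sufficiently large $n$,*

$$\inf_{\mathbf t}\sup_{\boldsymbol\theta\in\Theta_n(\alpha,B)}D(\boldsymbol\theta,\mathbf t)\ge\psi_n(\alpha)/C'.$$

PROOF. (i) Lemma 3.3 gives the bound $C^{-1}(L\wedge1)^3n^{-2/3}$, which settles $L\le1$. For $L>1$ we also use Lemma 3.4 with $b=c$ and $W=1$, followed by Lemma 3.1 with $r=1$.

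If $L\le3/2$, take $K=1$ and $\eta=L-1$. When $\eta\ge n^{-1}$, the resulting bound is $C^{-1}(\eta/n)^{1/2}$. When $\eta<n^{-1}$, we have $(\eta/n)^{1/2}\le n^{-2/3}$, and Lemma 3.3 suffices.

If $L>3/2$, take $\eta=1/2$ and $K=\lfloor L-1/2\rfloor\ge L/3$. The resulting bound is $C^{-1}(1\wedge Ln^{-1/2})$. In each case the larger of the two available bounds is at least $C^{-1}\rho_n(L)$.

(ii) Choose $r$ and $K_1,\dots,K_r$ as follows:

- for $\alpha<2$, let $r=1$ and $K_1=\lceil n^{1/(\alpha+2)}\rceil$;
- for $\alpha=2$, let $r=\lfloor\frac15\log_4n\rfloor$ and $K_i=4^i$;
- for $\alpha>2$, let $r=1$ and $K_1=1$.

Put $B_0=3^{-\alpha}\min(1,B/2)$ and $W_i=B_0/(rK_i^\alpha)$. Let $G_i^0,G_i^1,S_i$ be given by Lemma 3.4 with $b=K=K_i$, $\eta=1/2$ and $W=W_i$. Define

$$G^\sigma=\Big(1-\sum_iW_i\Big)\delta_0+\sum_iW_iG_i^{\sigma_i}.$$

Observations from the different components fall in the disjoint intervals $[0,1)$ and $[K_i,2K_i+3/2)$, $1\le i\le r$. On the $i$th of the latter, $p^\sigma$ is $W_i$ times the marginal density of $G_i^{\sigma_i}$, and $t^\sigma$ is the Bayes rule versus $G_i^{\sigma_i}$. Hence (26) gives (24) with

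$$\beta_i=C^{-1}\min\{W_i,\ K_i(W_i/n)^{1/2}\}.$$

For $\alpha<2$ both entries of this minimum have order $n^{-\alpha/(\alpha+2)}$. For $\alpha>2$ the minimum has order $n^{-1/2}$. For $\alpha=2$ and large $n$ we have $rK_r^4\le B_0n$, so the minimum equals $\{B_0/(rn)\}^{1/2}$ for every $i$. Thus $\sum\beta_i\ge\psi_n(\alpha)/C'$ in all three cases.

It remains to enforce the moment restriction. We have

$$\int|\theta|^\alpha dG^\sigma\le\sum_iW_i(3K_i)^\alpha\le B/2,$$

and $|\theta|^\alpha\le(3K_r)^\alpha$ on the support of $G^\sigma$. By Hoeffding [8], the mean of $n$ independent variables with values in $[0,A]$ exceeds its expectation by $u>0$ with probability at most $\exp(-2nu^2/A^2)$. So $\boldsymbol\theta$ falls outside $\Theta_n(\alpha,B)$ with probability at most

$$\xi_n=\exp\{-nB^2/(2(3K_r)^{2\alpha})\}.$$

In each case $K_r^{2\alpha}=O(n^\chi)$ for some $\chi<1$. Hence $\xi_n=o(\psi_n(\alpha))$.

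Retracting each $t_j$ to $[X_j-1,X_j]$ does not increase $D$ and makes $D\le1$. For the retracted procedure and the $\sigma$ of Lemma 3.1,

$$\frac1{32}\sum_i\beta_i\le E_\sigma D\le\Big(\sup_{\boldsymbol\theta\in\Theta_n(\alpha,B)}D\Big)^++\xi_n.$$

This proves (ii). ∎

*Remark 3.1.* Boundedness of $q$ alone does not guarantee convergence. Suppose that $f$ vanishes on $[c,c+h)\cup[c+1,c+1+h)$, where $0<h<L\wedge1$. Then $P_c=P_{c+h}$. The constant vectors with entries $c$ and $c+h$ both have $R(G_n)=0$, and every procedure has $D\ge h^2/4$ at one of them.

*Remark 3.2.* The bounds in part (i) of Theorems 2.2 and 3.1 also hold in the empirical Bayes problem, where the $\theta_j$ are independent with an unknown distribution $G$ on $[c,d]$ and the regret is $E\ell(\mathbf t)-R(G)$. Indeed, this regret is at most $ED(\boldsymbol\theta,\mathbf t)$, and it is the quantity bounded from below in (25).
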